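Claude

*Autonomous unpublished manuscript*

# The Reach and the Cost of Iterated Pseudonormality in Constrained Optimization

**Abstract**

We consider constraint sets in $\Re^n$, $n\ge 2$, defined by finitely many continuously differentiable inequalities. Ozdaglar and Bertsekas showed that pseudonormal, and more generally quasinormal, constraints imposed on a regular abstract set are quasiregular and again define a regular set. Their theorem can therefore be applied in stages, with each constraint set serving as the next abstract set. We determine how far this process goes when it starts from $\Re^n$. Locally, it produces exactly the sets that have a description with a local error bound, and $n-1$ pseudonormal stages always suffice. The number $n-1$ cannot be lowered, even if quasinormal stages are allowed. The number of constraints needed is exponential in the worst case. A system of $r$ inequalities with an error bound can be replaced by fewer than $2^r$ staged inequalities, while for a certain system of $2m$ quadratic inequalities the least possible number, in the same variables, is exactly $2^{m+1}-2$.

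## 1. INTRODUCTION

We study the constraint set of the problem

$$\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&x\in C=\{x\in\Re^n\mid g_1(x)\le 0,\ldots,g_r(x)\le 0\}\end{aligned}\tag{1.1}$$

near a feasible vector $x^*$. All constraint functions are smooth, meaning continuously differentiable, and an equality is counted as two inequalities. The system (1.1) has an *error bound* at $x^*$ if for some $\kappa>0$ and all $x$ near $x^*$,

$$d(x,C)\le\kappa\,\psi(x),\qquad\text{where }\ \psi(x)=\max\{0,g_1(x),\ldots,g_r(x)\}.\tag{1.2}$$

For a closed set $X$ and $x\in X$, we write $T_X(x)$ for the tangent cone and $T_X(x)^*$ for its polar. The normal cone $N_X(x)$ consists of the limits of vectors $z^k\in T_X(x^k)^*$, where $x^k\in X$ and $x^k\to x$. The set $X$ is *regular* at $x$ if $N_X(x)=T_X(x)^*$.

Suppose that smooth constraints $h_j(x)\le 0$ are imposed on $X$, and that $x^*\in X$ satisfies them. Call a vector $\mu\ge0$ *abnormal* if $\mu_jh_j(x^*)=0$ for all $j$ and

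$$-\sum_j\mu_j\nabla h_j(x^*)\in N_X(x^*).$$

We say that at $x^*$ the constraints are:

(i) *Pseudonormal over $X$* if for every abnormal $\mu$, we have $\sum_j\mu_jh_j(x)\le0$ for all $x\in X$ near $x^*$.

(ii) *Quasinormal over $X$* if for every nonzero abnormal $\mu$, no $x\in X$ near $x^*$ violates all the constraints with $\mu_j>0$.

Quasinormality is due to Hestenes [Hes75] for $X=\Re^n$. The general definitions are due to Bertsekas and Ozdaglar [BeO02], and (i) implies (ii). The main result of Ozdaglar and Bertsekas ([OzB04], Proposition 2 and the remark after it) concerns a set $X$ that is regular at $x^*$ and constraints that are quasinormal over it. It states that $Y=\{x\in X\mid h_j(x)\le0\ \forall j\}$ is regular at $x^*$, and that *quasiregularity* holds:

$$T_Y(x^*)=\{y\in T_X(x^*)\mid \nabla h_j(x^*)'y\le0\text{ for all active }j\}.$$

Since $Y$ is regular, the theorem can be applied again with $Y$ in place of $X$. This adds to its scope even when the original problem has no abstract set.

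**Example 1:** Consider the constraints $x_3\ge0$ and $0\le x_2\le x_1^2x_3$ at the origin. They are not quasinormal over $\Re^3$: the two bounds on $x_2$ have opposite gradients, and both are violated when $x_1\ne0$, $x_3<0$, and $x_2=x_1^2x_3/2$. However, $x_3\ge0$ is pseudonormal over $\Re^3$. The two bounds are in turn pseudonormal over $\{x\mid x_3\ge0\}$, since their abnormal multipliers are equal and their sum is $-x_1^2x_3$.

We define a *tower* for $C$ at $x^*$ to be a list of finite families of smooth functions $\{h_j\mid j\in B_i\}$, $i=1,\ldots,K$, called *stages*, such that the last of the sets

$$X_0=\Re^n,\qquad X_i=\{x\in X_{i-1}\mid h_j(x)\le0,\ j\in B_i\}\tag{1.3}$$

coincides with $C$ near $x^*$. The $h_j$ may be any smooth functions on $\Re^n$, and need not be among the $g_j$. The *height* of the tower is $K$, and its *size* is $\sum_i|B_i|$. The tower is *pseudonormal* (or *quasinormal*) if each stage $i$ is pseudonormal (or quasinormal) over $X_{i-1}$ at $x^*$. Thus the sets with a quasinormal tower are those that can be reached from $\Re^n$ by repeated use of the theorem of [OzB04]. We ask which sets these are, and how high and how large their towers must be.

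Later work strengthened the conclusion of [OzB04] to an error bound (Minchenko and Tarakanov [MiT11], Ye and Zhang [YeZ13], Guo, Ye, and Zhang [GYZ13]). An error bound does not imply quasinormality [MiT11], and weaker hypotheses have been introduced, including directional forms of quasinormality ([BYZ19], [BCH22]) and a relaxed form [AHS25]. Closest to our point of view are the results of Lu [Lu11] and of Andreani, da Rosa, and Secchin [ARS25]. They change the description of a set, for instance one that satisfies a constant rank condition, so that a stronger constraint qualification holds. To our knowledge, neither a representation of all sets with an error bound through pseudonormality nor a lower bound for such representations has been given before.

In Section 2, we show that a set has a pseudonormal tower if and only if it has a smooth description with an error bound. For $n\ge2$, height $n-1$ suffices, and if the description has $r$ inequalities, size $2^r-1$ suffices. The construction is a nonlinear form of Fourier–Motzkin elimination.

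In Section 3, we prove two lower bounds, valid for all quasinormal towers:

(a) For every $n\ge2$, there are $2n-2$ infinitely differentiable inequalities in $\Re^n$ with an error bound, whose feasible set requires height $n-1$ and size $2^n-2$.

(b) For every $m\ge1$, the $2m$ quadratic inequalities $\pm y_k+v'y\le s^2$, $k=1,\ldots,m$, in the variables $(s,v,y)\in\Re\times\Re^m\times\Re^m$ have an error bound at the origin, and their feasible set requires height $m$ and size $2^{m+1}-2$.

In both cases the bounds are attained.

In our notation, a prime indicates transposition, $\|\cdot\|$ is the Euclidean norm, $e_k$ is the $k$th unit vector, and $\alpha^+=\max\{0,\alpha\}$. All our properties are local, so a function defined near $x^*$ is tacitly extended to $\Re^n$ with a cutoff.

## 2. PSEUDONORMAL TOWERS, QUASINORMAL TOWERS, AND ERROR BOUNDS

In this section, we characterize the sets that have a quasinormal or pseudonormal tower. We begin with two known facts, and include their short proofs. For the first, see [YeZ13] and [GYZ13].

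**Lemma 1:** Let the constraints $h_j\le0$ be quasinormal over a closed set $X$ at $x^*$, and let $Y$ be the subset of $X$ that they define. Let $\Psi(x)=\big(\sum_jh_j^+(x)^2\big)^{1/2}$. Then for some $\eta>0$, we have $d(x,Y)\le\Psi(x)/\eta$ for all $x\in X$ near $x^*$.

**Proof:** Where $\Psi>0$, we have $\nabla\Psi=\sum_j\mu_j\nabla h_j$ with $\mu_j=h_j^+/\Psi$ and $\|\mu\|=1$. There is an $\eta>0$ such that

$$d\big(-\nabla\Psi(x),N_X(x)\big)>\eta\qquad\text{for all }x\in X\setminus Y\text{ near }x^*.$$

Otherwise a limit of the vectors $\mu$ would contradict quasinormality, since $N_X$ has closed graph.

Given $x\in X$ near $x^*$, let $\hat x$ minimize $\Psi(\cdot)+\eta\|\cdot-x\|$ over $X$. Then $\eta\|\hat x-x\|\le\Psi(x)$, so $\hat x$ is near $x^*$. If $\hat x\notin Y$, the optimality condition at $\hat x$ ([RoW98], Theorem 8.15) contradicts the displayed inequality. **Q.E.D.**

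The second fact is a case of the subdifferential criterion for error bounds (see Li, Meng, and Yang [LMY18]). Let $I(x)=\{j\mid g_j(x)=\psi(x)\}$.

**Lemma 2:** If the system (1.1) has an error bound at $x^*$, then for all $x\notin C$ near $x^*$,

$$0\notin\mathrm{conv}\{\nabla g_j(x^*)\mid j\in I(x)\}.$$

**Proof:** Otherwise there are infeasible vectors $x^k\to x^*$ with a common set $I(x^k)=I$, and a convex combination $G$ of the $g_j$, $j\in I$, with $\nabla G(x^*)=0$. Let $\bar x^k$ be a point of $C$ nearest to $x^k$. Then

$$\psi(x^k)=G(x^k)\le G(x^k)-G(\bar x^k)=o\big(d(x^k,C)\big),$$

contrary to Eq. (1.2). **Q.E.D.**

We now eliminate variables. For linear inequalities, it is classical that elimination of $l$ variables requires only combinations of at most $l+1$ of the given inequalities (see [Sch86] for Fourier–Motzkin elimination). We show that an error bound makes this true locally for nonlinear inequalities.

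Assume that the system (1.1) has an error bound at $x^*=0$. Discard the inactive constraints, and put $a_j=\nabla g_j(0)$. Let $a_j^l\in\Re^l$ consist of the first $l$ components of $a_j$. After a linear change of variables, we may assume the following.

(G) If $l$ of the vectors $a_j$ are linearly independent, then so are the corresponding $a_j^l$.

Indeed, (G) only requires the new basis to avoid the zeros of finitely many nonzero polynomials.

For $l=0,\ldots,n$, let $\mathcal S_l$ be the family of index sets $S$ with $|S|=l+1$ such that the $a_j$, $j\in S$, are linearly independent and

$$\sum_{j\in S}\lambda_ja_j^l=0\quad\text{for some }\lambda_j>0\text{ with }\sum_{j\in S}\lambda_j=1.\tag{2.1}$$

Thus $\mathcal S_0$ consists of the singletons $\{j\}$ with $a_j\ne0$, and $\mathcal S_n$ is empty.

Let $S\in\mathcal S_l$. By (G), the $a_j^l$, $j\in S$, are the vertices of a simplex in $\Re^l$ with $0$ in its interior. Write $x=(w,z)$ with $w\in\Re^l$. By the implicit function theorem, the $l+1$ equations

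$$g_j(w,z)=\alpha,\qquad j\in S,$$

have a smooth solution $\big(w(z),\alpha(z)\big)$ near $0$ that vanishes at $0$. Define

$$G_S(x)=\alpha(z),\qquad Y_l=\{x\mid G_S(x)\le0,\ \forall\,S\in\mathcal S_l\}.$$

The function $G_S$ does not depend on $x_1,\ldots,x_l$.

**Lemma 3:** For each $l$, the following hold.

(a) If $S\in\mathcal S_l$, then $\partial G_S(0)/\partial x_{l+1}\ne0$, and for $x$ near $0$,

$$\min_{j\in S}g_j(x)\le G_S(x)\le\max_{j\in S}g_j(x).\tag{2.2}$$

(b) There is an $\eta>0$ such that for every $x\in Y_l$ near $0$, some $\hat x\in C$ differs from $x$ only in the first $l$ components and satisfies $\|\hat x-x\|\le\psi(x)/\eta$.

**Proof:** (a) Differentiating $\alpha(z)=\sum_j\lambda_jg_j\big(w(z),z\big)$ and using Eq. (2.1), we obtain $\nabla G_S(0)=\sum_j\lambda_ja_j$. The first $l$ components of this vector vanish. Component $l+1$ does not, since the $a_j^{l+1}$, $j\in S$, are linearly independent.

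By the mean value theorem, $g_j(x)-G_S(x)=b_j'\big(w-w(z)\big)$ for $j\in S$, with $b_j$ close to $a_j^l$. The convex hull of the $b_j$ still contains $0$, so some convex combination of these differences vanishes. This gives Eq. (2.2).

(b) Choose $\eta>0$ so that $2\eta$ is less than each positive number among the distances $d\big(0,\mathrm{conv}\{a_j^l\mid j\in I\}\big)$, where $I$ ranges over the nonempty index sets. Let $\hat x$ minimize $\psi(\cdot)+\eta\|\cdot-x\|$ over the vectors that differ from $x$ only in the first $l$ components. Then $\eta\|\hat x-x\|\le\psi(x)$, so $\hat x$ is near $0$.

Suppose that $\hat x\notin C$. By optimality, some convex combination of the partial gradients $\nabla_wg_j(\hat x)$, $j\in I(\hat x)$, has norm at most $\eta$. These are within $\eta$ of the $a_j^l$, so the choice of $\eta$ gives $0\in\mathrm{conv}\{a_j^l\mid j\in I(\hat x)\}$. By Carathéodory's theorem, Eq. (2.1) holds for some $S\subset I(\hat x)$ with $|S|\le l+1$.

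If the span of the $a_j$, $j\in S$, had dimension at most $l$, then by (G), truncation to $l$ components would be one-to-one on it. We would then have $\sum_j\lambda_ja_j=0$, contrary to Lemma 2. Hence $S\in\mathcal S_l$. Now Eq. (2.2) gives $G_S(x)=G_S(\hat x)\ge\psi(\hat x)>0$, contrary to $x\in Y_l$. **Q.E.D.**

We can now prove the main result of this section.

**Proposition 1:** Let $n\ge2$, let $C\subset\Re^n$ be closed, and let $x^*\in C$. The following are equivalent:

(i) Near $x^*$, $C$ is the feasible set of a finite system of smooth inequalities with an error bound at $x^*$.

(ii) $C$ has a pseudonormal tower at $x^*$ of height at most $n-1$.

(iii) $C$ has a quasinormal tower at $x^*$.

Furthermore, if the system in (i) has $r$ inequalities, the tower in (ii) can be chosen with size at most $2^r-1$.

**Proof:** Clearly (ii) implies (iii). Assume (iii), and let $x$ be near $x^*$. We apply Lemma 1 at a point of $X_{i-1}$ nearest to $x$. Since the $h_j$ are locally Lipschitz, we obtain, for some constant $\kappa$,

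$$d(x,X_i)\le\kappa\Big(d(x,X_{i-1})+\sum_{j\in B_i}h_j^+(x)\Big).$$

By induction on $i$, the system of all the inequalities of the tower has an error bound. This proves (i).

Assume (i), and use the preceding construction. All statements about sets below are understood near $0$. By Eq. (2.2), $C\subset Y_l$ for all $l$. Lemma 3(b) gives $Y_0=C$. It also gives $Y_l\subset Y_{l+1}$, because the functions defining $Y_{l+1}$ take the same values at $x\in Y_l$ and at $\hat x\in C$. Finally, $Y_n=\Re^n$.

By Lemma 3(a) and the implicit function theorem, for $S\in\mathcal S_l$ the function $G_S$ has the same sign as a smooth function of the form

$$h_S(x)=\sigma_S\big(x_{l+1}-\xi_S(x_{l+2},\ldots,x_n)\big),\qquad\sigma_S=\pm1,\quad\xi_S(0)=0.$$

We take the families $\{h_S\mid S\in\mathcal S_l\}$ as stages, in the order $l=n-1,\ldots,0$. The sets of Eq. (1.3) are then $Y_n,\ldots,Y_0$. The size is at most $2^r-1$, since the sets $S$ are distinct and nonempty.

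Let $\mu$ be abnormal for the stage $\mathcal S_l$ over $Y_{l+1}$. Membership in $Y_{l+1}$ does not depend on $x_{l+1}$, so component $l+1$ of every vector in $N_{Y_{l+1}}(0)$ is zero. Hence

$$\sum_{S\in\mathcal S_l}\mu_S\sigma_S=0.\tag{2.3}$$

It follows that $\sum_S\mu_Sh_S$ does not depend on $x_1,\ldots,x_{l+1}$. Applying Lemma 3(b) with $l+1$ in place of $l$, we obtain

$$\sum_{S\in\mathcal S_l}\mu_Sh_S(x)=\sum_{S\in\mathcal S_l}\mu_Sh_S(\hat x)\le0,\qquad\forall\,x\in Y_{l+1}\text{ near }0.\tag{2.4}$$

Thus the tower is pseudonormal.

It remains to merge the first two stages. The first consists of functions $\pm x_n$, so $Y_{n-1}=\{x\mid x_n\in J\}$, where $J$ is $\Re$, a closed half-line with endpoint $0$, or $\{0\}$. For $S\in\mathcal S_{n-2}$, redefine $\xi_S(x_n)$ outside $J$ to be its linearization at $0$. This preserves smoothness, and does not change the set defined by the two stages together.

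Let $\mu$ be abnormal for the union of these two stages over $\Re^n$, so that $\sum_S\mu_S\nabla h_S(0)=0$. Then Eq. (2.3) holds for $l=n-2$. If $x_n\in J$, we have $\sum_S\mu_Sh_S(x)\le0$ by Eq. (2.4) and the definition of $J$. If $x_n\notin J$, each $h_S$ agrees at $x$ with its linearization, so the sum is zero. The merged stage is therefore pseudonormal, which proves (ii). **Q.E.D.**

Note that Proposition 1 also characterizes error bounds for a given system. The system (1.1) has an error bound at $x^*$ if and only if $C$ has a pseudonormal tower whose functions are bounded above near $x^*$ by a multiple of $\psi$. Necessity holds because every function of a tower is at most a multiple of $d(\cdot,C)$. Sufficiency holds because the inequalities of the tower have an error bound.

## 3. LOWER BOUNDS ON THE HEIGHT AND SIZE OF A TOWER

In this section, we show that the height in Proposition 1 is optimal and that exponential size cannot be avoided. We use sets of the form

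$$C=\big\{(u,y)\in\Re^p\times\Re^m\ \big|\ \pm y_k+v(u)'y\le\phi(u),\ k=1,\ldots,m\big\},\tag{3.1}$$

where $\phi:\Re^p\to[0,\infty)$ and $v:\Re^p\to\Re^m$ are smooth and vanish at $0$. We call $u$ a *pinch point* if $\phi(u)=0$ and $u$ is a limit of points where $\phi>0$. We assume the following.

(P) For each $k=1,\ldots,m$, there are pinch points $u$ arbitrarily close to $0$ at which $v(u)$ is a positive multiple of $e_k$.

**Example 2:** Assumption (P) holds in the following two cases.

(a) Let $p=1$, and for $u\ne0$ let

$$\phi(u)=e^{-1/u^2}\sin^2(\pi/u),\qquad v_k(u)=e^{-1/u^2}\chi_k(1/u).$$

Here $\chi_k$ is an infinitely differentiable function of period $m$, equal to $1$ at the integers congruent to $k$ modulo $m$ and to $0$ at the other integers. The constraints are infinitely differentiable on $\Re^{m+1}$, and the reciprocals of the positive integers are pinch points.

(b) Let $u=(s,v)\in\Re\times\Re^m$, $\phi(u)=s^2$, and $v(u)=v$. The constraints are quadratic on $\Re^{2m+1}$, and the pinch points are those with $s=0$.

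For small $u$ with $\phi(u)>0$, the section of $C$ is a slightly distorted cube. Opposite facets become parallel as $u\to0$, but need not be parallel at nearby pinch points. We will show that this forces a quasinormal tower to build the cube one dimension at a time, through projections in general position. Such projections have exponentially many facets.

Fix a quasinormal tower for $C$ at the origin. We delete the inactive constraints. We also delete the active constraints of each stage $i$ that have zero gradient at the origin, since by quasinormality they hold on $X_{i-1}$ near the origin. These deletions preserve quasinormality and do not change the sets $X_i$ near the origin.

Put $c_j(u)=\nabla_yh_j(u,0)$. Since $(u,0)\in C$ for all $u$, we have $h_j(u,0)\le0$ for small $u$. Hence $\nabla h_j(0)=\big(0,c_j(0)\big)$, with $c_j(0)\ne0$. Let

$$N_i=\{w\in\Re^m\mid(0,w)\in N_{X_i}(0)\}.$$

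By [OzB04], each $X_i$ is regular at the origin. The $N_i$ are therefore closed convex cones, and $\{0\}=N_0\subset N_1\subset\cdots\subset N_K$.

Call a set $I\subset B_i$ *violable* if $X_{i-1}$ contains points arbitrarily close to the origin at which $h_j>0$ for all $j\in I$. Quasinormality gives the following property.

(Q) If $\mu\ge0$ is supported on a violable subset of $B_i$ and $-\sum_j\mu_jc_j(0)\in N_{i-1}$, then $\mu=0$.

We now magnify the tower near each small pinch point $u$. Choose $u^\nu\to u$ with $\phi_\nu=\phi(u^\nu)>0$, such that the limits

$$\beta_j(u)=\lim_{\nu\to\infty}\frac{-h_j(u^\nu,0)}{\phi_\nu}\in[0,\infty]$$

exist for all $j$. By the mean value theorem,

$$\lim_{\nu\to\infty}\frac{h_j(u^\nu,\phi_\nu z)}{\phi_\nu}=c_j(u)'z-\beta_j(u),\qquad\forall\,z\in\Re^m.\tag{3.2}$$

Define the polyhedra

$$P_i(u)=\{z\mid c_j(u)'z\le\beta_j(u),\ j\in B_1\cup\cdots\cup B_i\},\qquad D(u)=\{z\mid\|z\|_\infty+v(u)'z\le1\},$$

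and let $R_i(u)$ be the recession cone of $P_i(u)$. We omit the argument $u$ when it is clear. For small $u$, the set $D$ is bounded and has $0$ in its interior.

**Lemma 4:** The following hold for pinch points $u$ sufficiently close to $0$.

(a) All $\beta_j$ are positive, and $P_K=D$.

(b) If $z\in P_{i-1}$, then $\{j\in B_i\mid c_j'z>\beta_j\}$ is violable.

(c) Every limit of vectors in $R_i(u)^*$, as $u\to0$, belongs to $N_i$.

(d) There is a $\gamma>0$, independent of $u$, such that

$$\Big\|w+\sum_j\mu_jc_j\Big\|\ge\gamma\|\mu\|$$

for all $w\in R_{i-1}^*$ and all $\mu\ge0$ supported on a violable subset of $B_i$.

**Proof:** (a) If $z$ is interior to $D$, then $(u^\nu,\phi_\nu z)\in C$ for large $\nu$, so $z\in P_K$ by Eq. (3.2). Hence $D\subset P_K$. Since $c_j\ne0$ and $0$ is interior to $D$, all $\beta_j$ are positive. By Eq. (3.2), it follows that

$$z\in P_i,\ \ 0<t<1\quad\Longrightarrow\quad(u^\nu,\phi_\nu tz)\in X_i\ \text{ for large }\nu.\tag{3.3}$$

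Taking $i=K$, we obtain $P_K\subset D$.

(b) Take $t$ close to $1$ in Eq. (3.3), with $i-1$ in place of $i$. We obtain points of $X_{i-1}$, arbitrarily close to $(u,0)$, that violate all the indicated constraints. There are finitely many index sets, so in some neighborhood of the origin this can happen only for violable sets.

(c) By Farkas' Lemma, $R_i^*$ is generated by the $c_j$ of the first $i$ stages with $\beta_j<\infty$. For such $j$ we have $h_j(u,0)=0$, so $(u,0)$ maximizes $h_j$ over $X_i$. Thus $\nabla h_j(u,0)=(0,c_j)$ belongs to $T_{X_i}(u,0)^*$. Hence $\{0\}\times R_i^*\subset T_{X_i}(u,0)^*$, and (c) follows from the definition of the normal cone.

(d) Otherwise, for some $i$ and along some sequence $u\to0$, we would have $\|\mu\|=1$ and $w+\sum_j\mu_jc_j\to0$. By (c), a limit point of the vectors $\mu$ would contradict (Q). **Q.E.D.**

The next lemma shows that each $P_i$ is a cylinder over a projection of $D$. It also shows that the limiting direction of projection does not depend on how the pinch points approach $0$. This second fact is where we use the regularity of the $X_i$.

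**Lemma 5:**

(a) For small pinch points $u$, each $R_i$ is a subspace, and $P_i=D+R_i$.

(b) Each $N_i$ is a subspace, and $M_i(u)=R_i(u)^\perp$ converges to $N_i$ as $u\to0$ through pinch points. In particular, $N_K=\Re^m$.

**Proof:** As in [OzB04], we use a quadratic penalty. Let

$$\theta_i(z)=\frac12\sum_{j\in B_i}\mu_j(z)^2,\qquad\mu_j(z)=(c_j'z-\beta_j)^+.$$

Then $\nabla\theta_i(z)=\sum_j\mu_j(z)c_j$. By Lemma 4(b), $\mu(z)$ has violable support whenever $z\in P_{i-1}$.

(a) Let $z\in P_{i-1}$. The convex piecewise quadratic function $\theta_i\ge0$ attains its minimum over the polyhedron $z+R_{i-1}\subset P_{i-1}$, say at $\hat z$. Then $-\nabla\theta_i(\hat z)\in R_{i-1}^*$, so Lemma 4(d) gives $\mu(\hat z)=0$. Thus $\hat z\in P_i$, and

$$P_{i-1}\subset P_i-R_{i-1}.$$

The convex cones $R_i$ decrease with $i$, and $P_K=D$, so it follows that $P_i\subset D-R_i$ for all $i$. In particular $R_i\subset D-R_i$. Since $D$ is bounded, this implies $R_i\subset-R_i$. Hence $R_i$ is a subspace and $P_i\subset D+R_i$. The reverse inclusion holds because $D\subset P_i$.

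(b) We use backward induction. We have $M_K=\Re^m$, so $N_K=\Re^m$ by Lemma 4(c). Assume the claim for $i$. Take any sequence of pinch points $u\to0$ along which $M_{i-1}(u)$ converges to a subspace $M$. By Lemma 4(c), $M\subset N_{i-1}$, and it suffices to prove the reverse inclusion.

Let $\bar w\in N_{i-1}$. Since $N_{i-1}\subset N_i$, there are vectors $w\in M_i(u)$ that converge to $\bar w$. Consider the function $w'z+\theta_i(z)$ on $R_{i-1}$. It is invariant under translation by $R_i$. It is coercive on $R_{i-1}\cap M_i$, because every nonzero $z$ in this subspace has $c_j'z>0$ for some $j\in B_i$ with $\beta_j<\infty$. It therefore has a minimizer $\hat z\in R_{i-1}\subset P_{i-1}$, and with $\mu=\mu(\hat z)$,

$$w+\sum_j\mu_jc_j\in M_{i-1}.$$

Lemma 4(d) gives $\gamma\|\mu\|\le\|w\|$. Passing to a subsequence, we obtain a vector $\bar\mu\ge0$ with violable support such that $\bar w+\sum_j\bar\mu_jc_j(0)\in M$. Since $N_{i-1}$ is a convex cone,

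$$-\sum_j\bar\mu_jc_j(0)\in\bar w+M\subset N_{i-1}.$$

By (Q), $\bar\mu=0$, so $\bar w\in M$. **Q.E.D.**

For $S\subset\{1,\ldots,m\}$, let $\Re^S$ be the span of the $e_k$, $k\in S$. Call a subspace $N\subset\Re^m$ of codimension $l$ *generic* if $N\cap\Re^S=\{0\}$ whenever $|S|=l$. In this case,

$$N+\Re^S=\Re^m,\qquad\dim(N\cap\Re^S)=|S|-l,\qquad\text{whenever }|S|\ge l.\tag{3.4}$$

The following lemma contains the count.

**Lemma 6:** Suppose that $N_i$ is generic of codimension $l$, and that $N_{i-1}\ne N_i$. Then $N_{i-1}$ is generic of codimension $l+1$, and

$$|B_i|\ge2\binom m{l+1}.$$

**Proof:** Since $N_i\ne\{0\}$, we have $l<m$. Fix $S$ with $|S|=l+1$. The line $N_i\cap\Re^S$ is spanned by a vector $q_S$ with $\|q_S\|_1=1$. By genericity, all components of $q_S$ indexed by $S$ are nonzero.

We first find constraints whose gradients at the origin point along $\pm q_S$. Let $\Delta$ be the unit ball of $\|\cdot\|_1$. We compute the polar set $\{w\mid w'z\le1,\ \forall z\in P_i\}$ in two ways, from Lemma 5(a) and from the definition of $P_i$. This gives

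$$(\Delta+v)\cap M_i=\mathrm{conv}\Big(\{0\}\cup\{c_j/\beta_j\mid j\in B_1\cup\cdots\cup B_i,\ \beta_j<\infty\}\Big).\tag{3.5}$$

The vector $q_S$ lies in the relative interior of an $l$-dimensional face $F$ of $\Delta$. The affine hull of $F$ meets $N_i$ only at $q_S$, and their dimensions add up to $m$. Take any sequence of pinch points $u\to0$. Since $M_i\to N_i$ and $v\to0$, the face $F+v$ eventually meets $M_i$ in a single point $q^+$, and $q^+\to q_S$. Likewise, $-F+v$ meets $M_i$ in a single point $q^-$, and $q^-\to-q_S$.

Both points are nonzero extreme points of the set (3.5). Along a subsequence, we therefore have $q^\pm=c_{j^\pm}/\beta_{j^\pm}$ for fixed indices $j^\pm$ of the first $i$ stages. Since $c_{j^\pm}(0)\ne0$,

$$c_{j^+}(0)\text{ is a positive multiple of }q_S,\qquad c_{j^-}(0)\text{ is a positive multiple of }-q_S.\tag{3.6}$$

Next we use assumption (P). For $k\notin S$, consider the plane

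$$\Pi_k=N_i\cap\Re^{S\cup\{k\}}.$$

It contains $q_S$, and also a vector with nonzero $k$th component. Since $\dim N_i=m-l$, the vector $q_S$ and these $m-l-1$ planes span $N_i$.

Choose the pinch points so that $v$ is a positive multiple of $e_k$. Then $q^+$ and $q^-$ are distinct and have the same nonzero $k$th component, so they are linearly independent. By Eq. (3.4) and Lemma 5(b),

$$\mathrm{span}\{q^+,q^-\}=M_i\cap\Re^{S\cup\{k\}}\ \to\ \Pi_k.\tag{3.7}$$

We claim that $q_S\notin N_{i-1}$. Assume the contrary. If $j^+$ belongs to a stage before $i$, then $q^+\in M_{i-1}$. The same is true if $j^+\in B_i$. For otherwise some $z\in R_{i-1}\subset P_{i-1}$ would satisfy $(q^+)'z>1$, so $\{j^+\}$ would be violable, contrary to (Q) and Eq. (3.6). In the same way, $q^-\in M_{i-1}$. By Eq. (3.7), $N_{i-1}$ then contains every $\Pi_k$, as well as $q_S$. Hence $N_{i-1}=N_i$, a contradiction.

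By the claim, $q^\pm\notin M_{i-1}$ for small $u$, so both $j^+$ and $j^-$ belong to $B_i$. By (Q) and Eq. (3.6), the pair $\{j^+,j^-\}$ is not violable. Consequently, the linear functions $(q^\pm)'z$ are linearly dependent on $R_{i-1}$, since otherwise both could be made greater than $1$ there.

The plane on the left of Eq. (3.7) thus contains a unit vector of $M_{i-1}$. In the limit, $\Pi_k$ contains a unit vector of $N_{i-1}$, so $\Pi_k\subset N_{i-1}+\mathrm{span}\{q_S\}$. This holds for every $k\notin S$, and therefore

$$N_i=N_{i-1}+\mathrm{span}\{q_S\}.$$

Hence $N_{i-1}$ has codimension $l+1$. It is generic, because the claim gives $N_{i-1}\cap\Re^S=\{0\}$ for every $S$ with $|S|=l+1$.

Finally, by Eq. (3.6), each of the $2\binom m{l+1}$ distinct rays generated by the vectors $\pm q_S$ contains a nonzero vector $c_j(0)$ with $j\in B_i$. **Q.E.D.**

**Proposition 2:** Under assumption (P), the $2m$ inequalities of Eq. (3.1) have an error bound at the origin. Every quasinormal tower for $C$ at the origin has height at least $m$ and size at least $2^{m+1}-2$. There is a pseudonormal tower that attains both bounds.

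**Proof:** Let $\|v(u)\|_1\le1/2$, and put $\rho=\|y\|_\infty+v(u)'y$, so that $\|y\|_\infty\le2\rho$. If $(u,y)\notin C$, the largest constraint violation is $\rho-\phi(u)>0$. The vector $\hat y=\big(\phi(u)/\rho\big)y$ satisfies $(u,\hat y)\in C$, and

$$\|y-\hat y\|_\infty=\frac{\rho-\phi(u)}{\rho}\,\|y\|_\infty\le2\big(\rho-\phi(u)\big).$$

This proves the error bound.

For any quasinormal tower, $N_K=\Re^m$ is generic of codimension $0$, while $N_0=\{0\}$. We apply Lemma 6 to the stages with $N_{i-1}\ne N_i$, in decreasing order of $i$. For each $l=0,\ldots,m-1$, we obtain a separate stage at which the codimension changes from $l$ to $l+1$. The height is therefore at least $m$, and the size is at least

$$\sum_{l=0}^{m-1}2\binom m{l+1}=2^{m+1}-2.$$

For attainment, consider the stages $\mathcal S_l$ constructed in Section 2. The constraint gradients at the origin are $m$ linearly independent vectors and their negatives, so $\mathcal S_l$ is empty for $l\ge m$. For $l<m$, a member of $\mathcal S_l$ is obtained by choosing $l+1$ of the $m$ vectors, and a sign for each. By (G), their truncations to $l$ components satisfy a linear relation that is unique up to a scalar and has no zero coefficient. Hence exactly two choices of signs satisfy Eq. (2.1). There are thus $m$ nonempty stages, with $|\mathcal S_l|=2\binom m{l+1}$. **Q.E.D.**

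Applying Proposition 2 to Example 2(a) with $m=n-1$, we see that the height in Proposition 1 is optimal for every $n\ge2$. Example 2(b) shows that unbounded height and exponential size already occur for quadratic constraints. For that example, starting from a convex abstract set instead of $\Re^n$ would not help. The points $(\pm\delta,0,0)$ are interior to $C$ for all $\delta>0$, so any convex set that contains $C$ near the origin contains a neighborhood of the origin.

For systems of $r\ge2$ smooth inequalities with an error bound, in arbitrary dimension, the worst-case size of a smallest tower thus lies between $2^{\lfloor r/2\rfloor+1}-2$ and $2^r-1$. This is so for both pseudonormal and quasinormal towers. We have not determined the base of the exponential, nor the effect of allowing additional variables.
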